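\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\AC}{\ensuremath{\mathsf{AC}^1}}
\newcommand{\NC}{\ensuremath{\mathsf{NC}}}
\newcommand{\PTIME}{\ensuremath{\mathsf{PTIME}}}
\newcommand{\qinit}{q_{\mathrm{init}}}
\newcommand{\go}[1]{\xrightarrow{#1}}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\bbN}{\mathbb N}

\title{One-Player Reachability Games\\ with a Weak Upper Bound are in \AC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider one-player reachability games in which the energy level must
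stay nonnegative and is truncated at a \emph{weak upper bound}, all numbers
being written in binary. H\'elou\"et, Markey and Raha proved that these games
can be solved in polynomial time. We lower this bound to \AC. In particular,
the games can be solved in polylogarithmic parallel time, and in space
$O(\log^2 N)$ on inputs of size~$N$. The weak upper bound need not be known in
advance: we compute in \AC\ a polynomial-size description of the reachability
relation that is valid for all bounds and all initial and final energy levels.
This yields the least sufficient bound, and extends to parity objectives.

We then prove that, for one player and a given weak upper bound, the exact
number of transitions of a shortest winning run can also be computed in \AC,
although this number may be exponential.
\end{abstract}

\section{Introduction}

\paragraph{Games with a finite battery.}
In an energy game, each transition of a finite graph adds an integer to an
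energy level, which Player~1 has to keep nonnegative~\cite{CdAHS03,BFLMS08}.
A weak upper bound~$W$ models the capacity of a battery: whatever would
exceed~$W$ is lost. H\'elou\"et, Markey and Raha~\cite{HMR19} combined this
constraint with a reachability objective. Winning runs may then be
exponentially long, and may have to iterate several different cycles. They
proved that the problem is nevertheless in \PTIME\ for one player, and in
$\mathsf{coNP}$ for two players.

In this paper, we strengthen their one-player theorem. Our first result
replaces \PTIME\ with \AC, the class of problems solved by uniform
polynomial-size circuits of logarithmic depth and unbounded fan-in. The
problem contains the ordinary shortest-path problem with binary weights, for
which we know of no better bound. The algorithm does not even take~$W$ as an
input. It returns polynomially many quadruples, from which one reads off
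whether a configuration leads to another one under any bound. We thus also
obtain in \AC\ the least sufficient bound, for which binary search would take
one sequential round per bit. The same holds for parity objectives. The key
fact is that the behaviour of a path under all bounds is captured by four
integers, and that among paths of a given polynomial length, only polynomially
many such quadruples are maximal.

Our second result is about reaching the target quickly. Given~$W$ and a
deadline~$T$ in binary, we compute in \AC\ the highest energy level with which
each state can be reached within $T$ transitions. We also compute the length
of a shortest winning run. We are not aware of a published polynomial-time
algorithm for these two problems. We first estimate, up to an additive error
of $4n^2$ in an arena with $n$ states, the times at which each state is first
reached and first reached with a full battery. These estimates let us compress
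the time axis to polynomial size without any loss of precision.

\paragraph{Related work.}
Weak upper bounds were introduced by Bouyer et al.~\cite{BFLMS08} for infinite
runs. Dziadek, Fahrenberg and Schlehuber-Caissier~\cite{DFS} solve the
one-player problem with B\"uchi and parity conditions in polynomial time.
One-player reachability is also studied as a routing problem for electric
cars. For a given bound, and graphs with $n$ states and $m$ transitions,
Dorfman et al.\ give a single-source algorithm running in time
$O(mn+n^2\log n)$~\cite{DKTZ23} and a randomized all-pairs algorithm running
in time $\tilde O(n^{3.5})$~\cite{DKTTZ25}. Descending subpaths and voluntary
losses of energy, which we use below, appear in the latter paper. For a given
bound and in the absence of positive cycles, Baum et al.~\cite{BDPSWZ20} prove
that the best final level is a piecewise-linear function of the initial level
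with $O(n)$ pieces. All these algorithms are sequential.

Parallel algorithms are known when there is no upper bound, in which case the
problem is coverability in one-dimensional vector addition systems with
states. Almagor et al.~\cite{ACPSW20} place it in $\NC^2$, and Shakiba,
Sinclair-Banks and Zetzsche~\cite{SSZ25} in \AC. This is a special case of our
first result. The scheme of Section~\ref{sec-short}, which doubles the length
of paths while keeping only Pareto-optimal ones, is that of~\cite{ACPSW20}. The
algorithms of~\cite{ACPSW20} and~\cite{HMR19} both keep two numbers per path.
What is new here is the polynomial bound for the four numbers needed under an
arbitrary weak upper bound. The idea of replacing an iterated cycle with a
shortcut is taken from~\cite{HMR19}, and Lemma~\ref{lem-onecycle} is a
classical argument on long walks (see e.g.~\cite{HA99}).

\section{Preliminaries}

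\begin{definition}
A \emph{one-player arena} is a pair $G=(Q,E)$, where $Q$ is a finite set of
states and $E\subseteq Q\times\bbZ\times Q$ is a finite set of weighted
transitions. We write $n=|Q|$.
\end{definition}

A \emph{path} of length $|\pi|=h\geq 0$ is a sequence
$\pi=(u_{j-1},w_j,u_j)_{1\leq j\leq h}$ of transitions. Its \emph{partial
sums} are $S_j=w_1+\dots+w_j$, for $0\leq j\leq h$, and its \emph{gain} is
$g(\pi)=S_h$. We write $\pi[i,j]$ for the factor of~$\pi$ between positions
$i$ and~$j$. A \emph{cycle} is a nonempty path with $u_0=u_h$. It is
\emph{positive} if its gain is. Intervals $[a;b]$ are intervals of integers.

\begin{definition}
Fix a weak upper bound $W\in\bbN$. A \emph{configuration} is a pair
$(q,e)\in Q\times[0;W]$, and $e$ is its \emph{level}. The \emph{LW-run}
along~$\pi$ from $(u_0,e_0)$ is the sequence $(u_j,e_j)_j$ given by
$e_j=\min(W,e_{j-1}+w_j)$. It exists if all~$e_j$ are nonnegative. For two
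configurations, we write $(q,e)\go{\pi}(q',e')$ if $\pi$ goes from $q$
to~$q'$, and the LW-run along~$\pi$ from $(q,e)$ exists and ends with level
\emph{at least}~$e'$.
\end{definition}

The update of the level is monotone. Hence $c\go{\pi}c'$ and $c'\go{\pi'}c''$
imply $c\go{\pi\pi'}c''$. A \emph{lossy run} along~$\pi$ is any sequence of
configurations $(u_j,e_j)_j$ with $e_j\leq e_{j-1}+w_j$ for all~$j$. By
induction, the LW-run from its first configuration stays above it, so that
$(u_0,e_0)\go{\pi}(u_h,e_h)$. Adding the same integer to all levels of a lossy
run gives a lossy run, as long as the levels remain in $[0;W]$.

Player~1 wins the \emph{LW-reachability game} with target $R\subseteq Q$ from
$(\qinit,e)$ if some finite LW-run from this configuration ends in a state
of~$R$. Given priorities $\kappa\colon Q\to\bbN$, she wins the \emph{LW-parity
game} if there is an infinite LW-run from $(\qinit,e)$ along which the largest
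priority seen infinitely often is even.

\begin{remark}
The definition in~\cite{HMR19} has a lower bound~$L$, which is also the
initial level. Subtracting~$L$ from all levels and from~$W$ gives our setting,
with $e=0$.
\end{remark}

Numbers are written in binary unless stated otherwise. A problem or a function
is in \AC\ if it is computed by a logspace-uniform family of Boolean circuits
with unbounded fan-in, polynomial size and depth $O(\log N)$, where $N$ is the
size of the input. We use the following standard facts~\cite{Vol99}.
\begin{itemize}
\item Two integers can be added, subtracted and compared in constant depth.
  Hence the minimum or maximum of polynomially many integers, and the first
  index where it is attained, can be found in constant depth.
\item \AC\ contains the functions computable in logarithmic space. These
  include sorting, multiplication and, by~\cite{HAB02}, integer division.
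\item \AC\ is closed under composing a constant number of stages, each made of
  polynomially many parallel \AC\ computations.
\item $\AC\subseteq\NC^2\subseteq\PTIME\cap\mathsf{DSPACE}(\log^2N)$.
\end{itemize}
Table~\ref{tab-results} compares our results with the earlier bounds.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l||c|c|}
\hline
One-player problem & Earlier bound & This paper\\\hline\hline
Reachability, no upper bound & \AC~\cite{SSZ25} & \AC\ (Cor.~\ref{cor-main})\\\hline
LW-reachability & \PTIME~\cite{HMR19,DKTZ23} & \AC\ (Cor.~\ref{cor-main})\\\hline
LW-parity & \PTIME~\cite{DFS} & \AC\ (Cor.~\ref{cor-main})\\\hline
Least sufficient weak upper bound & \PTIME\ (binary search) & \AC\ (Cor.~\ref{cor-main})\\\hline
Shortest winning run, $W$ given & --- & \AC\ (Thm.~\ref{thm-deadline})\\\hline
\end{tabular}
\caption{Upper bounds, with all numbers in binary}
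\label{tab-results}
\end{table}

\section{Energy reachability along short paths}
\label{sec-short}

This section deals with paths of polynomial length. We describe a path by the
four numbers used in the folklore divide-and-conquer algorithm for extremal
segment sums.

\begin{definition}
The \emph{summary} of a path~$\pi$ of length~$h$ is $\sigma(\pi)=(g,p,s,f)$,
where $g=S_h$ and
\[
p=\min_{j}S_j,\qquad s=\min_{i}\,(S_h-S_i),\qquad f=\min_{i\leq j}\,(S_j-S_i)
\]
are the least gains of a prefix, of a suffix and of a factor of~$\pi$ (all
possibly empty). Summaries are ordered componentwise, and $\pi'$
\emph{dominates}~$\pi$ if $\sigma(\pi')\geq\sigma(\pi)$.
\end{definition}

Notice that $f\leq p\leq 0$ and $f\leq s\leq 0$. The summary does not depend
on~$W$, but it determines the behaviour of the path under every~$W$:

\begin{lemma}\label{lem-summary}
Let $\pi$ be a path from $q$ to~$q'$ with summary $(g,p,s,f)$. Let $W\in\bbN$
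and $e,e'\in[0;W]$. Then $(q,e)\go{\pi}(q',e')$ if, and only if,
\begin{equation}\label{eq-test}
e+p\geq 0,\qquad W+f\geq 0,\qquad e'\leq e+g,\qquad e'\leq W+s.
\end{equation}
\end{lemma}

\begin{proof}
By induction on~$j$, the sequence given by $e_0=e$ and
$e_j=\min(W,e_{j-1}+w_j)$ satisfies
$e_j=\min\bigl(e+S_j,\ \min_{i\leq j}(W+S_j-S_i)\bigr)$. The first two
inequalities thus say that all~$e_j$ are nonnegative, and the last two that
$e_h\geq e'$.
\end{proof}

\begin{example}
The path with weights $+2,-5,+6,-1$ has summary $(2,-3,-1,-5)$. It can be
followed exactly when $e\geq 3$ and $W\geq 5$, and it then ends with level
$\min(e+2,W-1)$.
\end{example}

If $\pi$ and $\pi'$ have summaries $(g,p,s,f)$ and $(g',p',s',f')$, then
\begin{equation}\label{eq-concat}
\sigma(\pi\pi')=\bigl(g+g',\ \min(p,g+p'),\ \min(s',s+g'),\ \min(f,f',s+p')\bigr).
\end{equation}
This expression is monotone in all its arguments. Hence replacing a factor of
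a path with a dominating one yields a dominating path.

Call two paths \emph{parallel} if they have the same first state, the same
last state and the same length. A path is \emph{optimal} if its summary is
maximal among those of the paths parallel to it.

\begin{lemma}\label{lem-exchange}
Let $\rho$ and $\rho'$ be parallel paths, each of which is a factor of some
optimal path. If $\sigma(\rho)$ and $\sigma(\rho')$ are comparable, then
$g(\rho)=g(\rho')$.
\end{lemma}

\begin{proof}
Assume $\sigma(\rho)\leq\sigma(\rho')$, and let $\alpha\rho\beta$ be optimal.
The path $\alpha\rho'\beta$ is parallel to it and dominates it. So both have
the same summary, and in particular the same gain.
\end{proof}

We now show that the summary of an optimal path is determined by six of its
positions. Given a path~$\pi$ of length~$h$, we choose them as follows,
breaking ties in favour of the (lexicographically) least choice:
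\begin{itemize}
\item $i_1\leq j_1$ is a pair minimizing $S_j-S_i$ over all $i\leq j$;
\item $j_2$ minimizes $S_j$ over $[0;h]$, and $i_2$ maximizes $S_i$ over $[0;j_2]$;
\item $i_3$ maximizes $S_i$ over $[0;h]$, and $j_3$ minimizes $S_j$ over $[i_3;h]$.
\end{itemize}
The \emph{signature} of~$\pi$ consists of these six positions and of the
states of~$\pi$ at these positions. Paths of length~$h$ have at most
$(n(h+1))^6$ different signatures.

\begin{lemma}\label{lem-signature}
Two parallel optimal paths with the same signature have the same summary.
\end{lemma}

\begin{proof}
Let $\pi$ and $\pi'$ be two such paths, with summaries $(g,p,s,f)$ and
$(g',p',s',f')$. Since the signatures are equal, the factors of $\pi$
and~$\pi'$ that we compare below are parallel.

For $t\in\{1,2,3\}$, let $d_t$ and $d'_t$ be the gains of $\pi[i_t,j_t]$ and
$\pi'[i_t,j_t]$. By the choice of the positions, $S_{j_t}\leq S_k\leq S_{i_t}$
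for all $k\in[i_t;j_t]$. Hence $\pi[i_t,j_t]$ has summary $(d_t,d_t,d_t,d_t)$,
and similarly for~$\pi'$. Two summaries of this form are comparable, so
$d_t=d'_t$ by Lemma~\ref{lem-exchange}. For $t=1$, this gives $f=f'$.

The prefix $\pi[0,j_2]$ has its lowest partial sum at its last position, and
its highest one at position~$i_2$. Its summary is therefore $(p,p,d_2,d_2)$.
That of $\pi'[0,j_2]$ is $(p',p',d_2,d_2)$. These are comparable, so $p=p'$ by
Lemma~\ref{lem-exchange}.

The suffix $\pi[i_3,h]$ has its highest partial sum at its first position, and
its lowest one at position~$j_3$ of~$\pi$. Its summary is $(s,d_3,s,d_3)$, and
that of $\pi'[i_3,h]$ is $(s',d_3,s',d_3)$. As before, we get $s=s'$.

Finally, $\sigma(\pi)$ and $\sigma(\pi')$ agree on three components, so they
are comparable. Since both are maximal, they are equal.
\end{proof}

It is thus enough to store one path per signature. As signatures can serve as
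addresses in a table, the length of the paths can be doubled in constant
depth.

\begin{proposition}\label{prop-tables}
Given an arena and an integer~$H$ in unary, one can compute in \AC, for all
$h\leq H$ and all states $q$ and~$q'$, a set $P_h(q,q')$ of paths of
length~$h$ from $q$ to~$q'$, such that every path of length~$h$ from $q$
to~$q'$ is dominated by a member of $P_h(q,q')$.
\end{proposition}

\begin{proof}
We represent $P_h(q,q')$ as a table with one slot per signature. A slot is
either empty, or holds a path together with all its partial sums. These have
polynomially many bits.

Each table is obtained from a list of \emph{candidates}. For $h\leq 1$, the
candidates are all paths of length~$h$ from $q$ to~$q'$. For $h\geq 2$, they
are the paths $\pi\pi'$ with $\pi\in P_{\lceil h/2\rceil}(q,u)$ and
$\pi'\in P_{\lfloor h/2\rfloor}(u,q')$ for some state~$u$. Call a candidate
\emph{maximal} if its summary is maximal among those of the candidates. In
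each slot, we store the first maximal candidate with that signature, if any.

By induction and by~\eqref{eq-concat}, every path of length~$h$ from $q$
to~$q'$ is dominated by a candidate, hence by a maximal one. It follows that
maximal candidates are optimal paths. By Lemma~\ref{lem-signature}, each of
them has the same summary as the path stored in its slot. So $P_h(q,q')$ has
the required property.

There are polynomially many candidates. Each partial sum of a candidate is a
stored number or the sum of two stored numbers. Summaries and signatures are
obtained by taking minima and maxima of partial sums and of their differences.
Maximality is tested by comparing all pairs of candidates. All of this, and
the selection for each slot, takes constant depth. Round~$t$ computes in
parallel all tables with $2^{t-1}<h\leq 2^t$, so the total depth is
$O(1+\log H)$.
\end{proof}

\section{Energy reachability with arbitrary weak upper bound}
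\label{sec-all}

We now lift the restriction on the length of paths. From here on, we add to
each state an \emph{idle loop} of weight~$0$. Inserting or erasing idle loops
does not change the summary of a path, so the reachability relation between
configurations is unaffected.

We begin with a normal form for long runs. A similar form is used
in~\cite{HMR19}, but Section~\ref{sec-deadline} requires one that does not
make the run longer. The first lemma ignores the energy constraints.

\begin{lemma}\label{lem-onecycle}
In an arena with at most $n$ states and with idle loops, every path~$\pi$ is
parallel to a path $\alpha\gamma^k\beta$ of gain at least $g(\pi)$, where
$k\geq 0$, $\gamma$ is a cycle of length at most~$n$, and
$|\alpha|,|\beta|<n^2$.
\end{lemma}

\begin{proof}
If $|\pi|<n$, take $\alpha=\pi$, an idle loop for~$\gamma$, $k=0$, and $\beta$
empty. Otherwise, the graph~$\Gamma$ formed by the transitions of~$\pi$
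contains a cycle. Let $\gamma$ be a simple cycle of~$\Gamma$ with maximal mean
$g(\gamma)/|\gamma|$. Every cycle of~$\Gamma$ decomposes into simple cycles,
so none has a larger mean.

Consider the paths $\alpha\gamma^k\beta$ of~$\Gamma$ that are parallel
to~$\pi$ and have gain at least $g(\pi)$. The path~$\pi$ is one of them, with
$k=0$. Choose one minimizing $|\alpha|+|\beta|$. If $|\alpha|\geq n|\gamma|$,
then two positions $i<j$ of~$\alpha$ carry the same state and are congruent
modulo~$|\gamma|$. Removing $\alpha[i,j]$ and adding $(j-i)/|\gamma|$ to~$k$
preserves the length and does not lower the gain, which contradicts
minimality. The same argument applies to~$\beta$.
\end{proof}

Fix a bound~$W$ and an initial configuration~$c_0$. Let $x_h(v)$ be the
highest level with which an LW-run of length~$h$ from~$c_0$ ends in state~$v$,
and $-\infty$ if there is no such run. By monotonicity,
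\begin{equation}\label{eq-step}
x_{h+1}(v)=\begin{cases}\min(W,y)&\text{if } y\geq 0,\\ -\infty&\text{otherwise,}\end{cases}
\qquad\text{where } y=\max_{(u,w,v)\in E}\bigl(x_h(u)+w\bigr).
\end{equation}
Thanks to the idle loops, $x_h(v)\leq x_{h+1}(v)$. The \emph{status} of~$v$ at
time~$h$ is \emph{unreached} if $x_h(v)=-\infty$, \emph{full} if $x_h(v)=W$,
and \emph{active} otherwise. Each state changes status at most twice, and the
state of~$c_0$ at most once. Hence $\bbN$ splits into at most $2n$ maximal
intervals on which all statuses are constant. We call them \emph{phases}.

With a phase~$I$, we associate a subarena~$G_I$. Its states are those that are
active or full during~$I$. Its transitions are those of~$G$ that go from a
state of~$G_I$ to an active state, together with the idle loops on the full
states. Within a phase, the energy constraints can be forgotten:

\begin{lemma}\label{lem-phase}
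Let $a\leq b$ be two times in a phase~$I$, and let $v$ be a state of~$G_I$.
Then $x_b(v)$ is the maximum of $x_a(u)+g(\pi)$ over all states~$u$ and all
paths~$\pi$ of~$G_I$ of length $b-a$ from $u$ to~$v$. Whenever $u$ and~$\pi$
attain this maximum, $(u,x_a(u))\go{\pi}(v,x_b(v))$.
\end{lemma}

\begin{proof}
Let $h$ and $h+1$ belong to~$I$. We claim that $x_{h+1}(v)$ is the maximum of
$x_h(u)+w$ over the transitions $(u,w,v)$ of~$G_I$. If $v$ is active, then
$0\leq y<W$ in~\eqref{eq-step}, and unreached states do not contribute to~$y$.
If $v$ is full, the only such transition is its idle loop, and both sides
equal~$W$. The first statement follows from this claim by induction on $b-a$.

Now let $u$ and~$\pi$ attain the maximum, and let $u_j$ be the states
of~$\pi$. By the first statement, $x_a(u)+S_j\leq x_{a+j}(u_j)$ for all~$j$.
Equality must hold, since otherwise a better prefix would give a larger
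maximum. So all levels $x_a(u)+S_j$ lie in $[0;W]$, and they form the required
run.
\end{proof}

\begin{lemma}\label{lem-normal}
If $c_0\go{\pi}c$, then $c_0\go{\pi'}c$ for some path
$\pi'=\alpha_0\gamma_1^{k_1}\alpha_1\cdots\gamma_r^{k_r}\alpha_r$ such that
$|\pi'|\leq|\pi|$, $0\leq r\leq 2n$ and $\sum_i|\alpha_i|\leq 6n^3$, where each
$\gamma_i$ is a positive cycle of length at most~$n$ and each $k_i\geq 2$.
\end{lemma}

\begin{proof}
Let $T=|\pi|$ and $c=(v,e)$, so that $x_T(v)\geq e$. We build backwards a path
of length~$T$ from $c_0$ to $(v,x_T(v))$. The phases cut $[0;T]$ into at most
$2n$ intervals. We cross each of them with a path attaining the maximum in
Lemma~\ref{lem-phase}. By Lemma~\ref{lem-onecycle} applied to~$G_I$, this path
can be chosen of the form $\alpha\gamma^k\beta$ given there. We go from one
interval to the previous one with a transition attaining the maximum
in~\eqref{eq-step}. At time~$0$ we arrive in~$c_0$, as all other states are
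unreached.

We then erase every factor~$\gamma^k$ with $g(\gamma)\leq 0$. Such a factor is
dominated by the empty path, so the result still leads from $c_0$ to~$c$ by
Lemma~\ref{lem-summary}. Factors $\gamma^k$ with $k\leq 1$ are counted as part
of the~$\alpha_i$. Each interval contributes at most
$2(n^2-1)+n+1\leq 3n^2$ transitions to the~$\alpha_i$.
\end{proof}

Let $\gamma$ be a positive cycle with summary $(g,p,s,f)$, and put
$f^*=\min(f,s+p)$. From~\eqref{eq-concat}, we get
\begin{equation}\label{eq-power}
\sigma(\gamma^k)=(kg,\,p,\,s,\,f^*)\qquad\text{for all }k\geq 2.
\end{equation}
Only the gain depends on~$k$. We can therefore represent all large powers
of~$\gamma$ by a single short path with a very large gain, and use
Proposition~\ref{prop-tables} a second time.

\begin{theorem}\label{thm-main}
Given a one-player arena, one can compute in \AC, for all states $q$ and~$q'$,
a polynomial-size set $\Sigma(q,q')$ of quadruples $(g,p,s,f)$, with
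$g\in\bbZ\cup\{+\infty\}$ and with integers $p,s,f\leq 0$, such that the
following holds. For all $W\in\bbN$ and all $e,e'\in[0;W]$, there is a
path~$\pi$ with $(q,e)\go{\pi}(q',e')$ under the bound~$W$ if, and only if,
some quadruple of $\Sigma(q,q')$ satisfies~\eqref{eq-test}.
\end{theorem}

\begin{proof}
Let $M$ be the maximum of~$1$ and of the absolute values of the weights. Put
$H=6n^3+10n$ and $\Omega=2nMH$. We first compute the tables $P_n(u,u)$ of~$G$.
For each state~$u$ and each positive $\gamma\in P_n(u,u)$, with summary
$(g,p,s,f)$, we add to~$G$ a \emph{shortcut}. This is a cycle on~$u$ through
four fresh states (without idle loops), with successive weights
\[
p,\quad \Omega,\quad f^*,\quad \Omega,\quad s.
\]
Since $-\Omega\leq-2nM\leq f^*\leq\min(p,s)$, its summary is
$(2\Omega+p+f^*+s,\,p,\,s,\,f^*)$. Call $G^+$ the resulting arena, which has
polynomial size.

All weights of~$G^+$ other than~$\Omega$ lie in $[-2nM;M]$. For a path of
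length at most~$H$ in~$G^+$ between two states of~$G$, this has two
consequences.
\begin{enumerate}
\item[(a)] Its gain exceeds~$\Omega$ if, and only if, it contains a shortcut.
\item[(b)] Each of its factors containing a weight~$\Omega$ has positive gain.
  Hence the last three components of its summary do not change if $\Omega$ is
  replaced with a larger number.
\end{enumerate}
We compute the tables $P_H(q,q')$ of~$G^+$. The set $\Sigma(q,q')$ consists of
the summaries of their paths, in which each gain above~$\Omega$ is replaced
with~$+\infty$. The whole computation is in \AC.

Assume that the quadruple of some $\rho\in P_H(q,q')$
satisfies~\eqref{eq-test}. If $\rho$ has no shortcut, it is a path of~$G$, and
Lemma~\ref{lem-summary} applies. Otherwise, let $\rho_k$ be the path of~$G$
obtained by replacing the shortcut of each cycle~$\gamma$ with~$\gamma^k$.
By~\eqref{eq-power}, $\rho_k$ dominates~$\rho$ for all large~$k$, and its gain
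tends to infinity. So $\sigma(\rho_k)$ satisfies~\eqref{eq-test} for
large~$k$, and Lemma~\ref{lem-summary} applies again.

Conversely, assume that $(q,e)\go{\pi'}(q',e')$, where $\pi'$ has the form
given by Lemma~\ref{lem-normal}. Each~$\gamma_i$, padded with idle loops, is
dominated by a cycle $\gamma'_i$ from the first tables, and $\gamma'_i$ is
positive. Replace each $\gamma_i^{k_i}$ with the shortcut of~$\gamma'_i$. The
result has length at most $6n^3+5r\leq H$, and we pad it into a path~$\pi^+$ of
length~$H$. If $\Omega$ were large enough, $\pi^+$ would dominate~$\pi'$,
by~\eqref{eq-power}. By~(b), the last three components of $\sigma(\pi^+)$ are
thus at least those of $\sigma(\pi')$. Its gain equals $g(\pi')$ if $r=0$, and
exceeds~$\Omega$ otherwise, by~(a). In both cases, a path of $P_H(q,q')$
dominating~$\pi^+$ provides a quadruple that is at least $\sigma(\pi')$. This
quadruple satisfies~\eqref{eq-test} because $\sigma(\pi')$ does.
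\end{proof}

\begin{corollary}\label{cor-main}
Given a one-player arena, a state~$\qinit$, and a reachability or parity
objective, one can compute in \AC\ a list of pairs $(a_i,b_i)$ such that, for
all $0\leq e\leq W$, Player~1 wins from $(\qinit,e)$ under the bound~$W$ if,
and only if, $e\geq a_i$ and $W\geq b_i$ for some~$i$.

In particular, one-player LW-reachability and LW-parity games are in \AC. So
are the computation of the least sufficient~$W$ for a given~$e$, and that of
the least sufficient~$e$ for a given~$W$ (including deciding whether they
exist).
\end{corollary}

\begin{proof}
For a target~$R$, we list the pairs $(-p,-f)$ for all
$(g,p,s,f)\in\Sigma(\qinit,q')$ with $q'\in R$. Indeed, for $e'=0$, the last
two inequalities of~\eqref{eq-test} follow from the first two, since $p\leq g$
and $f\leq s$.

For a parity objective, we work in the arena as it is given, without the added
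idle loops. Player~1 wins if, and only if, $(\qinit,e)\go{\pi}(q,y)\go{\gamma}(q,y)$
for some configuration $(q,y)$ with $\kappa(q)$ even, some path~$\pi$, and some
cycle~$\gamma$ with no priority above~$\kappa(q)$. This condition is necessary
because there are finitely many configurations. It is sufficient because
$\gamma$ can then be repeated forever.

For each~$q$ of even priority, restrict the arena to the states of priority at
most~$\kappa(q)$, and add a fresh state~$\bar q$ with the same outgoing
transitions as~$q$. The possible cycles~$\gamma$ correspond to the paths from
$\bar q$ to~$q$. Let $\Sigma_q$ be the set given by Theorem~\ref{thm-main} for
these two states. For $(g,p,s,f)\in\Sigma(\qinit,q)$ and
$(g',p',s',f')\in\Sigma_q$, the two instances of~\eqref{eq-test} bound~$y$ from
below only through $y\geq-p'$. We may thus take $y=-p'$, and they become
\[
g'\geq 0,\qquad e\geq\max(-p,\,-p'-g),\qquad W\geq\max(-f,\,-f',\,-p'-s,\,-p'-s').
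\]
The last inequality also ensures that $y\leq W$. We list the two maxima
whenever $g'\geq 0$.
\end{proof}

Without an upper bound, a target is reachable exactly when it is reachable
under some bound~$W$. Corollary~\ref{cor-main} thus contains the \AC\ bound
of~\cite{SSZ25} for coverability.

\begin{remark}
The restriction to one player cannot be dropped unless $\NC=\PTIME$, because
two-player reachability games are \PTIME-hard even without
weights~\cite{Imm81}. For one player, take nonpositive weights and $e=W$. The
problem then asks whether the target is at distance at most~$W$ in a graph
with nonnegative binary lengths. Any improvement on \AC\ would therefore apply
to this shortest-path problem as well.
\end{remark}

\section{Energy reachability with a deadline}
\label{sec-deadline}

We now count the transitions of a winning run. The shortcuts of
Section~\ref{sec-all} are of no help here, since they forget how fast a cycle
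produces energy.

\begin{example}
Let $\qinit$ have a self-loop of weight~$+1$, a cycle with weights $-10$
and~$+15$, and a transition of weight $-100$ to the target. Let $W=100$ and
$e=0$. The self-loop alone is enough to win, in $101$ transitions. A shortest
winning run takes the self-loop $10$ times and then the other cycle $18$
times, and has length~$47$.
\end{example}

In general, a shortest run may switch cycles many times, and the level at each
switch depends on all earlier ones. We avoid this sequential dependency by
first allowing a small error.

In this section, the bound~$W$ and the initial configuration~$c_0$ are part of
the input, and $x_h$ is defined as in Section~\ref{sec-all}. For a
configuration~$c$, let $\tau(c)$ be the least length of a path~$\pi$ with
$c_0\go{\pi}c$, and $+\infty$ if there is none. Call a configuration
\emph{extreme} if its level is $0$ or~$W$. A state~$v$ ceases to be unreached
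at time $\tau(v,0)$, and becomes full at time $\tau(v,W)$.

Let $C$ consist of $c_0$ and of the extreme configurations. For $c,c'\in C$, a
\emph{hop} from $c$ to~$c'$ is a path $\alpha\gamma^k\beta$ such that
$c\go{\alpha\gamma^k\beta}c'$ and $|\alpha|,|\beta|\leq 10n^3$, where either
$k=0$, or $k\geq 2$ and $\gamma$ is a positive cycle of length at most~$n$. Let
$\tilde\tau(c)$ be the least total length of a sequence of consecutive hops
from $c_0$ to~$c$, and $+\infty$ if there is none.

\begin{lemma}\label{lem-hops}
The values $\tilde\tau(c)$, for $c\in C$, can be computed in \AC.
\end{lemma}

\begin{proof}
Replacing $\alpha$, $\gamma$ and~$\beta$ with parallel dominating paths turns
a hop into a hop of the same length. So we may take them from the tables of
Proposition~\ref{prop-tables}, and try all choices in parallel. The case $k=0$
is tested with Lemma~\ref{lem-summary}. For $k\geq 2$, by~\eqref{eq-concat}
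and~\eqref{eq-power}, condition~\eqref{eq-test} is a conjunction of a constant
number of inequalities. Each of them is independent of~$k$, or is a lower
bound on $k\cdot g(\gamma)$. Hence the least suitable~$k$, if any, is found by
a division.

This gives the least length of a hop between any two elements of~$C$. The
values~$\tilde\tau(c)$ are distances in the resulting graph. They are obtained
by $\lceil\log_2|C|\rceil$ min-plus squarings of its matrix, each of constant
depth.
\end{proof}

\begin{lemma}\label{lem-approx}
For all $c\in C$, we have $\tau(c)\leq\tilde\tau(c)\leq\tau(c)+4n^2$.
\end{lemma}

\begin{proof}
The first inequality holds because hops can be concatenated. For the second
one, assume that $\tau(c)$ is finite. A \emph{plan} consists of lossy runs
$B_0,\dots,B_r$, called \emph{blocks}, and of positive cycles
$\gamma_1,\dots,\gamma_r$ of length at most~$n$, with $r\leq 2n$, such that:
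\begin{enumerate}
\item[(i)] $B_0$ starts in~$c_0$, $B_r$ ends in the state of~$c$ with at least
  the level of~$c$, and the blocks have at most $10n^3$ transitions in total;
\item[(ii)] for $1\leq i\leq r$, block $B_{i-1}$ ends with a traversal
  of~$\gamma_i$ and block~$B_i$ starts with one, and each of these two
  traversals ends at least as high as it starts;
\item[(iii)] for $1\leq i\leq r$, the last level~$y_i$ of $B_{i-1}$ is at most
  the first level~$z_i$ of~$B_i$.
\end{enumerate}
Writing $|B_i|$ for the number of transitions of~$B_i$, we define the
\emph{cost} of the plan as
\[
\sum_{i=0}^r|B_i|+\sum_{i=1}^r(z_i-y_i)\,\frac{|\gamma_i|}{g(\gamma_i)}.
\]

We first show that there is a plan of cost at most~$\tau(c)$. Take a shortest
path from $c_0$ to~$c$ of the form given by Lemma~\ref{lem-normal}, and
consider its LW-run. Each of the $k_i$ traversals of~$\gamma_i$ raises the
level, as it could otherwise be erased, and raises it by at most
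$g(\gamma_i)$. Remove all these traversals except the first and the last one.
The remaining pieces have at most $6n^3+4n^2\leq 10n^3$ transitions, and form a
plan. Since $z_i-y_i\leq(k_i-2)\,g(\gamma_i)$, its cost is at most~$\tau(c)$.

Call $B_i$ \emph{inner} if $0<i<r$. Among the plans of cost at most~$\tau(c)$,
choose one with the fewest blocks and, subject to this, with the most inner
blocks containing an extreme configuration. Then $y_i<z_i$ for all~$i$, since
otherwise $B_{i-1}$ and~$B_i$ could be glued together at no cost.

We claim that every inner block contains an extreme configuration. Suppose
that $B_i$ does not. Adding~$\delta$ to all its levels adds~$\delta$ to $z_i$
and to~$y_{i+1}$, and changes the cost by
\[
\delta\cdot\Bigl(\frac{|\gamma_i|}{g(\gamma_i)}-\frac{|\gamma_{i+1}|}{g(\gamma_{i+1})}\Bigr).
\]
Choose the sign of~$\delta$ so that this is nonpositive. Shift~$B_i$ in this
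direction, one unit at a time, until it contains an extreme configuration, or
$z_i=y_i$, or $z_{i+1}=y_{i+1}$. The result is still a plan of cost at
most~$\tau(c)$. In the first case it has one more inner block with an extreme
configuration, and in the other cases two blocks can be glued together. Both
contradict our choice.

It remains to fill the gaps between the blocks. Let $(g,p,s,f)$ be the summary
of~$\gamma_i$, and $u$ its first state. Lemma~\ref{lem-summary}, applied to the
two traversals in~(ii), gives $W+f\geq 0$ and
\[
-p\leq y_i\leq z_i\leq W+s.
\]
In particular $W+f^*\geq 0$. Let $k=\max(2,\lceil(z_i-y_i)/g\rceil)$.
By~\eqref{eq-power} and Lemma~\ref{lem-summary},
$(u,y_i)\go{\gamma_i^k}(u,z_i)$. As $k\leq(z_i-y_i)/g+2$, the length
of~$\gamma_i^k$ exceeds the corresponding term of the cost by at most~$2n$.
Filling all gaps thus gives a path of length at most $\tau(c)+4n^2$. Cutting it
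at one extreme configuration of each inner block splits it into consecutive
hops from $c_0$ to~$c$.
\end{proof}

We now know the boundaries of all phases up to $4n^2$ steps. Near these
boundaries we simulate the arena step by step, and we cross the rest of each
phase with a single transition.

\begin{theorem}\label{thm-deadline}
Given a one-player arena, a weak upper bound~$W$, an initial configuration and
a deadline $T\in\bbN$, all numbers being in binary, one can compute in \AC:
\begin{enumerate}
\item for each state, the highest level with which it can be reached by an
  LW-run of length at most~$T$ (if any);
\item for each state, the least length of an LW-run reaching it (if any).
\end{enumerate}
\end{theorem}

\begin{proof}
Because of the idle loops, the first item asks for~$x_T$. We start by
computing~$\tilde\tau$ with Lemma~\ref{lem-hops}. Call a time $h\in[1;T]$
\emph{critical} if $\tilde\tau(c)-4n^2\leq h\leq\tilde\tau(c)$ for some
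extreme~$c$ with finite~$\tilde\tau(c)$. There are at most $2n(4n^2+1)$
critical times. By Lemma~\ref{lem-approx}, a status can change between times
$h-1$ and~$h$ only if $h$ is critical.

The other times of $[1;T]$ form at most $2n+1$ maximal intervals. Let
$[a+1;b]$ be one of them. Then $[a;b]$ is contained in a phase~$I$. Moreover,
for every extreme~$c$, we have $\tau(c)\leq a$ if, and only if,
$\tilde\tau(c)\leq a$. One direction follows from $\tau\leq\tilde\tau$. For the
other one, $\tau(c)\leq a<\tilde\tau(c)$ would make $a+1$ critical. So we know
the status of every state during~$I$, and can build~$G_I$.

Let $A_h(u,v)$ be the largest gain of a path of length~$h$ from $u$ to~$v$
in~$G_I$, and $-\infty$ if there is none. For $h\leq n^2$, these values are
given by Proposition~\ref{prop-tables}. By Lemma~\ref{lem-onecycle},
\[
A_{b-a}(u,v)=\max\Bigl(A_i(u,u')+\frac{b-a-i-j}{\ell}\,A_\ell(u',u')+A_j(u',v)\Bigr),
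\]
where the maximum ranges over the states~$u'$ of~$G_I$, and over all
$0\leq i,j<n^2$ and $1\leq\ell\leq n$ such that $b-a-i-j$ is a nonnegative
multiple of~$\ell$. Hence $A_{b-a}$ is computed in \AC, for all intervals in
parallel.

We now build an acyclic arena~$G'$ of polynomial size. It has one copy of~$Q$
for time~$0$, one for each critical time, and one for the right end~$b$ of each
of the above intervals. The last copy is the one for time~$T$. For a critical
time~$h$, we connect copy $h-1$ to copy~$h$ with the transitions of~$G$. For an
interval $[a+1;b]$, we connect state~$u$ of copy~$a$ to state~$v$ of copy~$b$
with weight $A_{b-a}(u,v)$, whenever $u$ and~$v$ are states of~$G_I$ and this
value is finite.

Consider the LW-runs of~$G'$ from~$c_0$, placed in copy~$0$. We show by
induction that the highest level in state~$v$ of copy~$h$ is~$x_h(v)$. For a
critical time, this is~\eqref{eq-step}. For an interval $[a+1;b]$ and a
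state~$v$ of~$G_I$, Lemma~\ref{lem-phase} gives
\[
\max_u\bigl(x_a(u)+A_{b-a}(u,v)\bigr)=x_b(v)\in[0;W],
\]
so neither bound affects the maximum. Any other state is unreached at
time~$b$, and has no incoming transition in copy~$b$. This completes the
induction. All paths of~$G'$ have polynomial length, so
Proposition~\ref{prop-tables} and Lemma~\ref{lem-summary} give~$x_T$. We have
used a constant number of \AC\ stages.

For the second item, we need $\tau(v,0)$, which is the least~$h$ with
$x_h(v)\geq 0$. By Lemma~\ref{lem-approx}, it is infinite if
$\tilde\tau(v,0)$ is, and otherwise lies in
$[\tilde\tau(v,0)-4n^2;\tilde\tau(v,0)]$. We apply the first item to all
nonnegative deadlines of this interval in parallel.
\end{proof}

\begin{remark}
Theorem~\ref{thm-deadline} also covers transitions with positive durations
written in unary, by subdividing them. With durations in binary, meeting a
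deadline is $\mathsf{NP}$-hard. Indeed, take an instance $a_1,\dots,a_k,B$ of
\textsc{Subset Sum}, with positive integers. Build a chain whose $i$-th step
offers either weight $-a_i$ and duration~$1$, or weight~$0$ and duration
$1+a_i$. With $e=W=B$, the end of the chain can be reached within time
$k+\sum_i a_i-B$ if, and only if, some of the~$a_i$ sum to~$B$.
\end{remark}

\section{Conclusion}

We have shown that one-player reachability games with a weak upper bound are in
\AC, which matches the bound known in the absence of an upper bound. The same
holds for parity objectives, for the least sufficient bound, and, when the
bound is given, for the length of a shortest winning run. Our circuits have
polynomial size of a high degree, so they do not improve on the sequential
running times of~\cite{DKTZ23,DKTTZ25}.

We leave open whether polylogarithmic depth can be achieved with a total work
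close to these running times. We also do not know whether the least bound that
allows a given deadline to be met can be computed in~\NC.

\end{document}
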